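# Sharp Variance-Ratio Thresholds for the Complexity of the James–Stein Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Rosenthal proved that a Gibbs sampler related to the James–Stein estimator, with $n$ groups of equal known variance, mixes in $\mathcal O(1)$ iterations under a deterministic assumption on the data. We determine how far this theorem extends to known variances in an interval $[v_-,v_+]$. We assume that the sample variance is at most a sufficiently large constant and that the restricted likelihood is nondecreasing on $[0,\delta]$. For equal variances this is their assumption. The worst case over such data is governed by $\kappa=(v_++\delta)/(v_-+\delta)$.

From the empirical Bayes initial state, the mixing time is bounded if $\kappa<3$, is $n^{1/2+o(1)}$ if $\kappa=3$, and is exponential if $\kappa>3$. If the initial state is instead chosen optimally, with its mean and variance parameters in a large fixed compact box, then the mixing time is polynomial if $\kappa\le 4+\sqrt6$ and exponential otherwise. Between the two thresholds there are data for which the chain mixes in polynomial time from a suitable state, while their large-set bound stays above $1/9$ for exponentially many iterations, however it is applied. Both thresholds come from a sharp bound on the number of modes of the restricted likelihood in terms of Gauss–Radau quadrature nodes.

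## 1. Introduction

The number of iterations needed by a Markov chain Monte Carlo (MCMC) algorithm can be bounded by the drift-and-minorization method of [17]. Such bounds often deteriorate quickly with the dimension [16], and for some chains no single-step drift and minorization conditions can avoid this [15]. Yang and Rosenthal [21] obtained tight complexity bounds by imposing the drift condition only on a "large set". Their main application is the Gibbs sampler of [18] for a normal random effects model with $n$ groups and a common known variance $V$. Started from the empirical Bayes estimate, this chain mixes in $\mathcal O(1)$ iterations. The data need not come from the model. It is enough that their sample variance lies between $V+\delta$ and a constant, for some $\delta>0$.

Later work has extended this picture under other assumptions. Davis and Hobert [2] studied the spectral gap of the same sampler numerically, and proved that related samplers converge rapidly when the number of replicates grows fast. Ascolani and Zanella [1] proved bounded mixing times from warm starts for a broad class of hierarchical models, when the data are randomly generated from the model.

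In applications the known variances are usually unequal. This is so in empirical Bayes estimation [6], small area estimation [7] and meta-analysis [4]. It is also known that restricted likelihoods in unbalanced models can have several modes [10, 11]. In particular, Gross, Drton and Petrović [10] count the complex solutions of the likelihood equations and give bimodal examples. We are not aware of a result which says how unequal the variances must be for a given number of modes to appear, or for the Gibbs sampler to slow down.

This paper answers both questions under a direct extension of the assumption of [21]. Suppose that the variances lie in $[v_-,v_+]$, that the sample variance is at most a sufficiently large constant, and that the restricted likelihood is nondecreasing on $[0,\delta]$. Let $\kappa=(v_++\delta)/(v_-+\delta)$. Theorem 3.1 gives the following worst-case mixing times, for any fixed accuracy below $1/3$. In the last column, the initial mean and variance parameters are optimized over a large fixed compact box, separately for each data set.

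| Variance ratio | Empirical Bayes initial state | Best initial state |
|---|---|---|
| $\kappa<3$ | $\Theta(1)$ | $\Theta(1)$ |
| $\kappa=3$ | $n^{1/2+o(1)}$ | $n^{1/2+o(1)}$ |
| $3<\kappa\le4+\sqrt6$ | $e^{\Theta(n)}$ | $\Omega(n^{1/2})$ and $\mathcal O(n^3\log^3n)$ |
| $\kappa>4+\sqrt6$ | $e^{\Theta(n)}$ | $e^{\Theta(n)}$ |

In particular, the $\mathcal O(1)$ theorem of [21] extends for every $\delta>0$ if and only if $v_+\le3v_-$. The exponential examples have bounded observations and only two or three distinct variances.

There are two thresholds because the mixing time of [21] depends on the initial state. Two modes trap the chain started at the empirical Bayes estimate. A different initial state can still divide the probability correctly between them, but we construct three modes for which no state in the box can do so. We also show that the large-set bound of [21] cannot detect the polynomial mixing in our two-mode examples; see Theorem 3.5.

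The constants $3$ and $4+\sqrt6$ are the first two terms of a sequence. In Section 2 we show that $r$ modes become possible exactly when $\kappa$ exceeds the reciprocal of the smallest node of the $r$-point Gauss–Radau rule. The proof adapts the classical Chebyshev–Markov extremal polynomials [20, Section 3.41]. For the upper bounds we use the operator description of two-block Gibbs samplers [14] and a path argument as in [5]. We also use the principle that a multimodal chain mixes fast when its initial law is almost orthogonal to the slow eigenfunctions, which Koehler, Lee and Vuong [13] developed for initial laws built from samples.

*Notation:* We write $\|\cdot\|_{\mathrm{var}}$ for total variation distance and $\mathcal L(X)$ for the law of $X$. The symbols $\mathcal O,\Omega,\Theta,o$ refer to $n\to\infty$, and $C$ denotes a positive constant that may change from line to line. Constants may depend on the fixed parameters $a,b,v_-,v_+,\delta,D,B,c,r$ introduced below, but not on $n$ or on the data. Estimates involving $n$ are asserted for all large enough $n$.

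## 2. Unequal Variances and the Modes of the Likelihood

We consider the model
$$
Y_i\mid\theta_i\sim\mathcal N(\theta_i,V_i),\qquad \theta_i\mid\mu,A\sim\mathcal N(\mu,A),\qquad 1\le i\le n,
$$
with a flat prior on $\mu$ and the prior $A\sim\mathbf{IG}(a,b)$, where $a,b>0$. The variances $V_i\in[v_-,v_+]$ are known, and $0<v_-\le v_+<\infty$. Let $\Pi$ be the posterior and $\pi_0$ the prior density of $A$. Put
$$
\Delta=\sum_i(Y_i-\bar Y)^2,\qquad w_i=\frac1{A+V_i},\qquad \hat\mu(A)=\frac{\sum_i w_iY_i}{\sum_i w_i}.
$$
Under $\Pi$ we have $\mu\mid A\sim\mathcal N(\hat\mu(A),1/\sum_iw_i)$. The density of $A$ is proportional to $\pi_0(A)e^{L(A)}$, where $L$ is the restricted log-likelihood
$$
L(A)=\text{const}-\frac12\Big[\sum_i\log(A+V_i)+\log\sum_iw_i+\sum_iw_i(Y_i-\hat\mu(A))^2\Big].\tag{1}
$$

We will also use the standard representation of $L$ by contrasts (see e.g. [19]). Choose an $n\times(n-1)$ matrix $H$ whose columns are orthonormal and orthogonal to $(1,\dots,1)$, such that $H^T\mathrm{diag}(V_i)H=\mathrm{diag}(v_j)$. Let $z=H^TY$ and $\xi=H^T\theta$. Then $v_j\in[v_-,v_+]$ and $\sum_jz_j^2=\Delta$.

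Integrating out $\mu$ and $\bar\theta$ leaves the model $z_j\mid\xi_j\sim\mathcal N(\xi_j,v_j)$, $\xi_j\mid A\sim\mathcal N(0,A)$, with independent coordinates. Therefore
$$
s(A):=\frac{2L'(A)}{n-1}=\int\frac{\beta(\mathrm dv)}{(A+v)^2}-\int\frac{\alpha(\mathrm dv)}{A+v},\tag{2}
$$
where $\alpha$ and $\beta$ put masses $1/(n-1)$ and $z_j^2/(n-1)$, respectively, at each $v_j$.

**Definition 2.1.** Fix $\delta>0$ and $D<\infty$. The data $\{(Y_i,V_i)\}$ are *admissible* if all $V_i\in[v_-,v_+]$ and
$$
L'\ge0\ \text{ on }[0,\delta],\qquad \frac{\Delta}{n-1}\le D.\tag{3}
$$
We write $\tau=v_-+\delta$ and $\kappa=(v_++\delta)/\tau$.

*Remark 2.2.* If all $V_i=V$, then $s(A)=(\frac{\Delta}{n-1}-V-A)/(A+V)^2$. So (3) becomes $V+\delta\le\Delta/(n-1)\le D$, which is the assumption of [21, Section 3.3]. In both settings the assumption keeps the posterior of $A$ away from zero and infinity.

Let $A_+=\max(4D,3v_+)$. For admissible data,
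$$
As(A)\le \frac DA-\frac{A}{A+v_+}\le-\frac12,\qquad A\ge A_+.\tag{4}
$$
Since $L$ is analytic and not constant, all its local maxima lie in $[\delta,A_+]$.

### 2.1. Intuition

New modes are born at multiple zeros of $s$. Put $h=(A-\delta)/\tau$ and $t(v)=\tau/(v+\delta)\in[1/\kappa,1]$. Suppose that almost all groups have the smallest variance, so that $\alpha$ is essentially a point mass at $v_-$. Since $1/(1+h)=\int_0^1(1+ht)^{-2}\mathrm dt$, equation (2) becomes
$$
\tau s(A)=\int\frac{\omega(\mathrm dt)}{(1+ht)^2}-\int_0^1\frac{\mathrm dt}{(1+ht)^2},\tag{5}
$$
where $\omega$ is the image of $t(v)^2\beta(\mathrm dv)/\tau$ under $v\mapsto t(v)$.

The right side is a quadrature error. It has a zero of order at least $2r-1$ at $h=0$ exactly when $\omega$ integrates all polynomials of degree at most $2r-2$ correctly. The question is therefore whether such a quadrature rule fits inside $[1/\kappa,1]$.

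### 2.2. The Number of Modes

For $r\ge2$, the Gauss–Radau rule [8] has nodes $0<t_1<\dots<t_r=1$ and weights $\omega_i>0$ such that $\sum_i\omega_ig(t_i)=\int_0^1g$ for all polynomials $g$ of degree at most $2r-2$. Define
$$
\kappa_r=\frac1{t_1},\qquad U_i^*=\frac{\tau}{t_i}-\delta,\qquad\beta_i^*=\frac{\tau\omega_i}{t_i^2},\qquad D_r=\sum_i\beta^*_i .
$$
For $r=2$ the nodes are $1/3,1$ and the weights are $3/4,1/4$. For $r=3$ the nodes are $(4\mp\sqrt6)/10,1$ and the weights are $(16\mp\sqrt6)/36,1/9$. Hence
$$
\kappa_2=3,\qquad\kappa_3=4+\sqrt6,\qquad D_2=7\tau,\qquad D_3=17\tau .
$$
Note that $U_r^*=v_-$. We have the identity
$$
s_r(A):=\sum_{i=1}^r\frac{\beta_i^*}{(A+U_i^*)^2}-\frac1{A+v_-}=-\frac{(A-\delta)^{2r-1}}{\prod_i(A+U_i^*)^2}.\tag{6}
$$
Indeed, over this denominator the numerator has degree $2r-1$ and leading coefficient $-1$, and by (5) it vanishes to order $2r-1$ at $\delta$. The next result shows that $s_r$ is extremal.

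**Theorem 2.3.** *Let $r\ge2$ and $\kappa\le\kappa_r$. Let $s$ be given by the right side of (2), for a probability measure $\alpha$ and a finite positive measure $\beta$ on $[v_-,v_+]$. If $s$ has at least $2r-1$ zeros in $[\delta,\infty)$, counted with multiplicity, then $\kappa=\kappa_r$ and $s=s_r$. In particular, for all admissible data, $L$ has at most $r-1$ local maxima.*

*Proof.* See Appendix A. ∎

**Theorem 2.4.** *Let $r\ge2$, $\kappa>\kappa_r$ and $D>D_r$. For all large $n$ there are admissible data, with $r$ distinct variances and $\max_i|Y_i|=\mathcal O(1)$, for which $L$ has exactly $r$ local maxima. These converge to points $\delta<p_1<\dots<p_r$, and the posterior of $A$ converges weakly to the uniform distribution on $\{p_1,\dots,p_r\}$.*

*Proof.* See Appendix B. ∎

## 3. Gibbs Sampler Complexity Bounds

Write $x=(A,\mu,\theta)$ and $S(\theta)=\sum_i(\theta_i-\bar\theta)^2$. We study the sampler of [21], with $V_i$ in place of $V$:
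$$
\begin{aligned}
\mu^{(k+1)}&\sim\mathcal N\big(\bar\theta^{(k)},A^{(k)}/n\big),\\
\theta_i^{(k+1)}&\sim\mathcal N\Big(\frac{V_i\mu^{(k+1)}+A^{(k)}Y_i}{A^{(k)}+V_i},\frac{A^{(k)}V_i}{A^{(k)}+V_i}\Big),\quad 1\le i\le n,\\
A^{(k+1)}&\sim\mathbf{IG}\Big(a+\frac{n-1}2,\ b+\frac{S(\theta^{(k+1)})}2\Big).
\end{aligned}\tag{7}
$$
Let $X^{(k)}$ be its state at time $k$. This is an "out-of-order" block Gibbs sampler [12], with stationary distribution $\pi=\Pi(\mathrm d\mu,\mathrm d\theta)\Pi(\mathrm dA\mid\theta)$. The pair $(\theta,A)$ has the same law under $\pi$ and $\Pi$. As in [21], the mixing time from $x$ is
$$
K_{c,x}=\min\{k:\|\mathcal L(X^{(k)})-\pi\|_{\mathrm{var}}\le c\},\qquad X^{(0)}=x .
$$

A transition depends on $x$ only through $(\bar\theta,A)$. An *empirical Bayes state* $\hat x$ has $A=\hat A$ and $\bar\theta=\hat\mu(\hat A)$, where $\hat A$ is the smallest global maximizer of $L$. For equal variances this is the initial state of [21]. More generally, we allow any initial state in the box
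$$
G=\{x:\ |\bar\theta-\bar Y|\le B,\ 1/B\le A\le B\},
$$
where $B\ge\max\{2/\delta,\,2A_+,\,1+(v_+/v_-)\sqrt D\}$ is an arbitrary fixed constant. Since $|\hat\mu(A)-\bar Y|\le(v_+/v_-)\sqrt D$, we have $\hat x\in G$.

### 3.1. Main Results

Taking suprema over all admissible data of size $n$, define
$$
\hat T_n=\sup K_{c,\hat x},\qquad T_n^*=\sup\ \inf_{x\in G}K_{c,x}.
$$
Clearly $T_n^*\le\hat T_n$.

**Theorem 3.1.** *Let $0<c<1/3$ and $D>17\tau$.*

1. *If $\kappa<3$, then $\hat T_n=\mathcal O(1)$.*
2. *If $\kappa=3$, then $T_n^*=\Omega(\sqrt n)$ and $\hat T_n=\mathcal O(\sqrt n\log^3n)$.*
3. *If $3<\kappa\le4+\sqrt6$, then $\hat T_n=e^{\Theta(n)}$, while $T_n^*=\Omega(\sqrt n)$ and $T_n^*=\mathcal O(n^3\log^3n)$.*
4. *If $\kappa>4+\sqrt6$, then $T_n^*=e^{\Theta(n)}$ and $\hat T_n=e^{\Theta(n)}$.*

The theorem rests on two lemmas.

**Lemma 3.2.** *Let $0<c<1$. The following bounds hold uniformly over admissible data.*

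*(a) If $\kappa<3$, then $K_{c,\hat x}=\mathcal O(1)$.*

*(b) If $\kappa=3$, then $K_{c,\hat x}=\mathcal O(\sqrt n\log^3n)$.*

*(c) If $L$ has at most two local maxima, then $\inf_{x\in G}K_{c,x}=\mathcal O(n^3\log^3n)$.*

*(d) For every $\kappa$, we have $\sup_{x\in G}K_{c,x}\le e^{Cn}$.*

*Proof.* See Appendix C. ∎

**Lemma 3.3.** *Let $0<c<1/3$ and $D>17\tau$.*

*(a) If $\kappa>3$, the data constructed for Theorem 2.4 with $r=2$ satisfy $K_{c,\hat x}\ge e^{n/C}$.*

*(b) If $\kappa>4+\sqrt6$, the data constructed for Theorem 2.4 with $r=3$ satisfy $\inf_{x\in G}K_{c,x}\ge e^{n/C}$.*

*(c) If $\kappa\ge3$, there are admissible data with $\inf_{x\in G}K_{c,x}\ge\sqrt n/C$.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 3.1.* If $\kappa\le4+\sqrt6$, then $L$ has at most two local maxima by Theorem 2.3. All the upper bounds therefore follow from Lemma 3.2. The lower bounds follow from Lemma 3.3. ∎

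Yang and Rosenthal require only that some $\delta>0$ and $D<\infty$ exist. In that formulation the answer depends on the variances alone.

**Corollary 3.4.** *Let $0<c<1/3$. Then $\hat T_n=\mathcal O(1)$ for every choice of $\delta>0$ and $D<\infty$ if and only if $v_+\le3v_-$.*

*Proof.* If $v_+\le3v_-$, then $\kappa<3$ for every $\delta>0$, and Lemma 3.2(a) applies. Otherwise $\kappa>3$ for small $\delta$, and Lemma 3.3(a) applies for large $D$. ∎

### 3.2. Initial States and Large Sets

The method of [21] lets the user choose the initial distribution. One might therefore hope that it can establish the polynomial bound in Theorem 3.1(3). We show that it cannot.

We first recall [21, Theorem 2.6]. Let $P$ be the transition kernel and $f\ge0$ a drift function. The hypotheses are as follows.

- On a large set $R_0$, we have $Pf\le\lambda_0f+b_0$, where $0\le\lambda_0<1$.
- Either $R_0$ is a sublevel set of $f$, or $P$ is a composition of reversible steps and rejecting the steps that leave $R_0$ does not increase $Pf$ on $R_0$.
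- On $\{f\le d_0\}$, we have $P(x,\cdot)\ge\epsilon_0Q_0(\cdot)$, where $d_0>2b_0/(1-\lambda_0)$.

Put $\alpha_0=(1+d_0)/(1+2b_0+\lambda_0d_0)>1$ and $\Lambda_0=1+2(\lambda_0d_0+b_0)\ge1$. For $0<r_0<1$ and $\nu(R_0)=1$, the theorem bounds $\|\nu P^k-\pi\|_{\mathrm{var}}$ by
$$
\begin{aligned}
\mathcal B_k(\nu)={}&(1-\epsilon_0Q_0(R_0))^{r_0k}+\frac{(\alpha_0\Lambda_0)^{r_0k}\big[1+\nu(f)+\frac{b_0}{1-\lambda_0}\big]-\alpha_0^{r_0k}}{\alpha_0^k-\alpha_0^{r_0k}}\\
&+k\pi(R_0^c)+\sum_{i=1}^k\nu P^i(R_0^c).
\end{aligned}
$$
Its proof [21, Appendix A] also gives $\mathbb E_\pi[f\mid R_0]\le b_0/(1-\lambda_0)$.

**Theorem 3.5.** *Let $\kappa>3$ and $D>7\tau$, and take the data constructed for Theorem 2.4 with $r=2$. For each $0<c<1$, some $x\in G$ has $K_{c,x}=\mathcal O(n^3\log^3n)$. However, for all large $n$, every application of the above theorem to the sampler (7) has*
$$
\mathcal B_k(\nu)\ge1/9\qquad\text{for all }1\le k\le e^{n/C}.
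$$
*The constant $C$ does not depend on the large set, the drift function, the minorization, $r_0$ or $\nu$.*

*Proof.* See Appendix E. ∎

### 3.3. Discussions

- *The assumption on the data:* The thresholds are specific to the extension (3), and other extensions are possible. The lower bounds concern the worst case over admissible data, which is the form of the guarantee in [21]. Our examples are not typical samples from the model, so they do not conflict with [1].
- *The box of initial states:* For equal variances, [21] proves or conjectures logarithmic mixing from the states of its large set at which its drift function is $\mathcal O(n)$. These lie in $G$ when $B$ is large. We make no claim about initial states with $A\to0$, $A\to\infty$ or $|\bar\theta-\bar Y|\to\infty$.
- *The intermediate range:* For $3<\kappa\le4+\sqrt6$ we have not determined the exponent of $T_n^*$, and we do not expect the upper bound to be sharp. The good initial state is obtained by an existence argument.
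- *Other algorithms:* The lower bounds concern the sampler (7). The posterior itself can be handled by one-dimensional integration over $A$.

## Appendix A. Proof of Theorem 2.3

Let $m=2r-1$, and let $A_1,\dots,A_m\ge\delta$ be zeros of $s$, each listed at most as often as its multiplicity. Consider the linear functional
$$
\mathcal J(F)=\int F\,\mathrm d\alpha+\int F'\,\mathrm d\beta .
$$
By (2), it maps $v\mapsto1/(v+A)$ to $-s(A)$. Differentiating in $A$ shows that $\mathcal J$ annihilates $(v+A_j)^{-l}$ for all $l$ from $1$ up to the multiplicity of $A_j$. By partial fractions,
$$
\mathcal J\Big(\frac{p(v)}{\prod_j(v+A_j)}\Big)=0\quad\text{for every polynomial $p$ of degree less than }m.\tag{8}
$$

We now construct a nonnegative, nondecreasing function of this form. Let
$$
q(t)=(t-t_1)(1-t)\prod_{1<i<r}(t-t_i)^2 .
$$
This polynomial has degree $2r-2$ and vanishes at all the nodes, so $\int_0^1q=0$. Also $q\ge0$ on $[t_1,1]$. Since $\kappa\le\kappa_r$, the decreasing function $t(v)=\tau/(v+\delta)$ maps $[v_-,v_+]$ into $[t_1,1]$. Hence
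$$
F_0(v):=\int_{t(v)}^1q=-\int_0^{t(v)}q
$$
is nondecreasing on $[v_-,v_+]$, zero at $v_-$, and positive on $(v_-,v_+]$.

The second expression is a polynomial of degree $m$ in $t(v)$ with no constant term. So $F_0(v)=p(v)/(v+\delta)^m$ with $\deg p<m$, and (8) applies to
$$
F(v)=F_0(v)\prod_{j=1}^m\frac{v+\delta}{v+A_j}.
$$
Each factor is nonnegative and nondecreasing on $[v_-,v_+]$, because $A_j\ge\delta$. Thus both terms of $\mathcal J(F)$ are nonnegative, and so both vanish. It follows that $\alpha$ is the point mass at $v_-$, and that $F'=0$ holds $\beta$-almost everywhere.

Suppose some $A_j>\delta$. Then $F'>0$ on $(v_-,v_+]$, so $\beta$ is also concentrated at $v_-$. In that case $s$ has at most one zero, counted with multiplicity, which is a contradiction.

Hence all $A_j=\delta$ and $F=F_0$. The condition $F_0'=0$ now shows that $\beta$ is concentrated on $\{U_1^*,\dots,U_r^*\}$. Therefore $s(A)\prod_i(A+U_i^*)^2$ is a polynomial of degree $m$, with leading coefficient $-1$ and an $m$-fold zero at $\delta$. That is, $s=s_r$. Since $s_r$ has a pole at $-U_1^*$, we must have $U_1^*\le v_+$, which gives $\kappa=\kappa_r$.

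Finally, $r$ local maxima of $L$ would give $2r-1$ distinct zeros of $s$ in $[\delta,\infty)$. This is impossible, because $s_r$ vanishes only at $\delta$. ∎

## Appendix B. Proof of Theorem 2.4

### B.1. The limiting likelihood

Let $m=2r-1$. For $\sum_i\alpha_i=1$ and $U_r=v_-$, consider
$$
\ell(A)=-\sum_{i=1}^r\Big[\alpha_i\log(A+U_i)+\frac{\beta_i}{A+U_i}\Big].\tag{9}
$$
Then $\ell'=N/Q$, where $Q(A)=\prod_i(A+U_i)^2$ and $N$ has degree $m$ and leading coefficient $-1$. At the base point $\alpha^*=(0,\dots,0,1)$, $\beta^*$, $U^*$, we have $N=-(A-\delta)^m$ by (6).

**Every nearby numerator is attained.** We claim that the derivative of the map $(\beta_1,\dots,\beta_r,U_1,\dots,U_{r-1})\mapsto N$ is invertible at the base point. Both spaces have dimension $m$, so it suffices to prove injectivity. Use the equivalent coordinates $t_i=\tau/(U_i+\delta)$ and $\omega_i=\beta_it_i^2/\tau$, and denote variations by dots.

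If $\dot N=0$, the variation of $\ell'$ is $-N\dot Q/Q^2$, which vanishes to order at least $m$ at $\delta$. Expanding (5) in powers of $h$ then gives
$$
\sum_{i\le r}\dot\omega_i\,g(t_i)+\sum_{i<r}\omega_i\dot t_i\,g'(t_i)=0
$$
for every polynomial $g$ of degree less than $m$. Hermite interpolation yields $\dot\omega=0$ and $\dot t=0$, proving the claim.

By the implicit function theorem, every pair $(\alpha,N)$ near the base pair is realized by some $(\beta,U)$ that depends smoothly on it.

**The maxima can be given equal heights.** Let $\Psi$ be a polynomial of degree $2r$ with leading coefficient $-1/(2r)$, close to
$$
\Psi_0(y)=-\frac1{2r}\prod_{j=1}^r(y-j)^2 .
$$
Then $\Psi'$ has $m$ simple positive zeros, and $\Psi$ has local maxima $y_j(\Psi)$ close to $j$. Take $N(A)=\varepsilon^m\Psi'((A-\delta)/\varepsilon)$. Its coefficients are polynomial in $(\varepsilon,\Psi)$, and it equals $-(A-\delta)^m$ at $\varepsilon=0$.

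The differences between consecutive local maximum values of $\ell$ are $\varepsilon^{m+1}$ times
$$
\int_{y_j}^{y_{j+1}}\frac{\Psi'(y)}{Q(\delta+\varepsilon y)}\,\mathrm dy,\qquad1\le j<r.\tag{10}
$$
These integrals are smooth in $(\Psi,\varepsilon,\alpha)$. At $(\varepsilon,\alpha)=(0,\alpha^*)$ they equal a fixed positive multiple of $\Psi(y_{j+1})-\Psi(y_j)$. These differences vanish at $\Psi_0$, where their derivative $\dot\Psi\mapsto(\dot\Psi(j+1)-\dot\Psi(j))_{j<r}$ is onto. So for all $(\varepsilon,\alpha)$ near $(0,\alpha^*)$, some $\Psi$ near $\Psi_0$ makes all of (10) vanish.

Fix such a pair, sufficiently close to $(0,\alpha^*)$, with $\varepsilon>0$ and all $\alpha_i>0$. Since $\kappa>\kappa_r$ and $D>D_r$, the $U_i$ are distinct points of $[v_-,v_+]$, the $\beta_i$ are positive, and $\sum_i\beta_i<D$. All $m$ zeros of $\ell'$ are simple and exceed $\delta$, so $\ell'>0$ on $[0,\delta]$. Moreover, $\ell$ takes the same value at its local maxima $p_1<\dots<p_r$.

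### B.2. The data

Divide the groups into $r$ classes of sizes $n_i=\alpha_in+\mathcal O(1)$, with $n_i\ge2$, and give class $i$ the variance $U_i$. Choose its observations in pairs $\pm y$ of a common magnitude, with one zero if $n_i$ is odd, so that their sum of squares is $n\beta_i+\eta_i$. The numbers $\eta_i=\mathcal O(1)$ are chosen below. Since all $\alpha_i>0$, the observations are bounded.

Each class sums to zero, so $\hat\mu(A)=\bar Y=0$. By (1),
$$
L(A)=\text{const}+\frac n2\ell(A)+e_n(A)-\frac12\sum_i\frac{\eta_i}{A+U_i}.\tag{11}
$$
Here $e_n$ does not depend on $\eta$, and $e_n$ and each of its derivatives are bounded on $[0,A_+]$, uniformly in $n$. So for large $n$ the data are admissible. Using also (4), we see that $L$ has exactly $r$ local maxima, which converge to the $p_j$.

By Laplace's method, the posterior of $A$ concentrates near the $p_j$, with weights proportional to
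$$
(1+o(1))\,\frac{\pi_0(p_j)e^{e_n(p_j)}}{|\ell''(p_j)|^{1/2}}\exp\Big(-\frac12\sum_i\frac{\eta_i}{p_j+U_i}\Big).
$$
The Cauchy matrix $(1/(p_j+U_i))$ is invertible. We can therefore choose bounded $\eta_i$, depending on $n$, that make these weights asymptotically equal. ∎

## Appendix C. Proof of Lemma 3.2

### C.1. Posterior estimates

We have $|L'|,|L''|\le Cn$ on $[0,\infty)$ and $L'(\hat A)=0$. Integrating over $|A-\hat A|\le n^{-1/2}$ for the lower bound gives
$$
\frac1{C\sqrt n}\le Z:=\int e^{L(A)-L(\hat A)}\pi_0(A)\,\mathrm dA\le1.\tag{12}
$$

Let $\mathcal S$ be the set of functions of the form (2) for which $\beta$ has mass at most $D$ and $s\ge0$ on $[0,\delta]$. The corresponding pairs $(\alpha,\beta)$ form a weakly compact set. Hence $\mathcal S$ is compact under locally uniform convergence of all derivatives.

Each member of $\mathcal S$ is analytic and not identically zero, so $\int_{\delta/2}^\delta s\ge1/C$ on $\mathcal S$. With (4) and (12), this shows that $\Pi(\delta/2\le A\le2A_+)\to1$. Given $A$, the variable $\bar\theta=\mathbb E[\mu\mid\theta,A]$ has mean $\hat\mu(A)$ and variance at most $(A+v_+)/n$. Therefore, uniformly over admissible data,
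$$
\Pi(G)\to1.\tag{13}
$$

Next suppose $\kappa\le3$. Put $d=2$ if $\kappa<3$ and $d=4$ if $\kappa=3$. Each $s\in\mathcal S$ is positive just to the left of $\delta$ and negative for large $A$. It thus has an odd number of zeros in $[\delta,\infty)$, counted with multiplicity. By Theorem 2.3 it has a single zero $\hat A$ there, of multiplicity less than $d$. Compactness gives $\max_{1\le j<d}|s^{(j)}(\hat A)|\ge1/C$.

The function $L$ is monotone on each side of $\hat A$. By Taylor's theorem and the equivalence of norms on polynomials of degree at most $d$, for small $|h|$,
$$
L(\hat A)-L(\hat A+h)=\sup_{0\le y\le1}|L(\hat A)-L(\hat A+yh)|\ge\frac{n|h|^d}{C}-Cn|h|^{d+1}.
$$
Using monotonicity again, we obtain
$$
L(\hat A)-L(A)\ge\frac nC\min\{|A-\hat A|^d,1\},\qquad A>0.\tag{14}
$$

Now let $\kappa$ be arbitrary, and let $\rho$ be the posterior density of $u=\log A$. Call an interval $J$ *$\Lambda$-unimodal*, for $\Lambda\ge1$, if
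$$
\Lambda\rho(y)\ge\min\{\rho(u),\rho(u')\}\quad\text{whenever }u<y<u'\text{ lie in }J.
$$
We have $\rho(u)\propto\exp(-au-be^{-u})\,e^{L(e^u)}$. Both factors increase for $A\le\min(\delta,b/a)$, and both decrease for $A\ge\max(A_+,b/a)$. Between these values, the first factor varies by at most a factor $C$ and the second by at most a factor $e^{Cn}$. This has two consequences.

- If $L$ has $j$ local maxima, cutting at its interior local minima splits $\mathbb R$ into $j$ intervals that are $C$-unimodal.
- For all admissible data, $\mathbb R$ itself is $e^{Cn}$-unimodal.

### C.2. A spectral bound

For an interval $I\subseteq(0,\infty)$, let $\Pi_I=\Pi(\cdot\mid A\in I)$. We use the same symbol for its marginals. Let $P_I$ be the kernel $\theta\to(\mu,A)\to\theta'$ of the two-block Gibbs sampler for $\Pi_I$. It is self-adjoint and positive semidefinite on $L^2(\Pi_I)$.

**Lemma C.1.** *Let $I=[A_1,A_2]$, and suppose that $\log I$ splits into $j$ intervals that are $\Lambda$-unimodal. Then the spectral subspace of $P_I$ for $(1-\gamma,1]$ has dimension at most $j$, where*
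$$
1/\gamma=C\Lambda\,(1+1/A_1)\big(1+\sqrt n\log(A_2/A_1)\big)^2 .
$$

*Proof.* All expectations and norms refer to $\Pi_I$. For square integrable $f(\mu,A)$, let
$$
\mathsf Ef=\mathbb E[f\mid\theta],\qquad\mathcal E(f)=\|f-\mathsf Ef\|^2,\qquad g=\mathbb E[f\mid A].
$$

*Step 1: removing $\mu$.* Given $A$, the pair $(\mu,\bar\theta)$ is bivariate normal and $\mu\mid\theta,A\sim\mathcal N(\bar\theta,A/n)$. Its squared correlation is therefore
$$
1-\frac An\sum_iw_i\le1-\frac{A}{A+v_+}.
$$
The maximal correlation of a bivariate normal pair equals its absolute correlation [9]. Hence
$$
\|f-g\|^2\le(1+v_+/A_1)\,\mathbb E[\mathrm{var}(f\mid\theta,A)]\le(1+v_+/A_1)\,\mathcal E(f).\tag{15}
$$
Since $\sqrt{\mathcal E}$ is a seminorm bounded by $\|\cdot\|$, we also have
$$
\mathcal E(g)\le2\mathcal E(f)+2\|f-g\|^2\le4(1+v_+/A_1)\,\mathcal E(f).\tag{16}
$$

*Step 2: nearby values of $A$.* Regard $g$ as a function of $u=\log A$. The law of $A$ given $\theta$ depends only on $S(\theta)=|\xi|^2$, so $\mathsf Eg$ is a function of $\xi$. Given $A$, the $\xi_j$ are independent normal variables with means $Az_j/(A+v_j)$ and variances $Av_j/(A+v_j)$. The Fisher information of this family in the parameter $u$ is
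$$
\sum_j\Big[\frac{Av_jz_j^2}{(A+v_j)^3}+\frac{v_j^2}{2(A+v_j)^2}\Big]\le Cn .
$$
So the laws of $\xi$ given $u$ and given $u'$ are within $1/2$ in total variation whenever $|u-u'|\le h_0:=1/(C\sqrt n)$.

Let $e(u)=\mathbb E[(g-\mathsf Eg)^2\mid u]$, so that $\mathbb E[e]=\mathcal E(g)$. Integrate the inequality
$$
(g(u)-g(u'))^2\le2(g(u)-\mathsf Eg)^2+2(g(u')-\mathsf Eg)^2
$$
against the minimum of the two conditional densities of $\xi$. This gives
$$
(g(u)-g(u'))^2\le4(e(u)+e(u')),\qquad|u-u'|\le h_0.\tag{17}
$$

*Step 3: paths.* Let $J$ be one of the $j$ intervals. Divide it into $N=\lceil2|J|/h_0\rceil$ equal cells. In each cell, choose a point at which $e$ is at most its Lebesgue average over that cell. Join $u<u'$ in $J$ through the chosen points of the cells strictly between their own cells. By (17) and the Cauchy–Schwarz inequality,
$$
(g(u)-g(u'))^2\le8N\Big[e(u)+e(u')+\frac N{|J|}\int_u^{u'}e(y)\,\mathrm dy\Big].
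$$
Multiply by $\rho(u)\rho(u')$. In the last term use $\rho(u)\rho(u')\le\Lambda\rho(y)(\rho(u)+\rho(u'))$, and then integrate over $u$ and $u'$. With $g_J=\mathbb E[g\mid u\in J]$, the result is
$$
\int_J(g-g_J)^2\rho\le8N(1+\Lambda N)\int_Je\rho .\tag{18}
$$

The conditions $g_J=0$ define a subspace of codimension at most $j$. On this subspace, (15), (16) and (18) give
$$
\|f\|^2=\|f-g\|^2+\|g\|^2\le\gamma^{-1}\mathcal E(f)=\gamma^{-1}\langle f,(1-\mathsf E^*\mathsf E)f\rangle .
$$
So the spectral subspace of $\mathsf E^*\mathsf E$ for $(1-\gamma,1]$ has dimension at most $j$. The same holds for $P_I=\mathsf E\mathsf E^*$, since the two operators are unitarily equivalent on the orthogonal complements of their kernels. ∎

### C.3. The first iteration

Let $\nu_x$ be the law of $\theta^{(1)}$ when $X^{(0)}=x$.

**Lemma C.2.** *Let $x\in G$ have coordinates $\bar\theta$ and $A=e^u$. If $\log I$ contains $[u-n^{-1/2},u+n^{-1/2}]$, then*
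$$
\frac{\mathrm d\nu_x}{\mathrm d\Pi_I}\le W(x):=\frac{C\sqrt n}{\rho(u)}\exp\Big(\frac{n(\bar\theta-\hat\mu(A))^2}{2v_-}\Big).
$$
*The case $I=(0,\infty)$ is included.*

*Proof.* Given any value $\theta'$ of the random effects, the density of $\log A$ under $\Pi_I$ is proportional to $\exp(-a'y-b'e^{-y})$ on $\log I$, where $a'=a+(n-1)/2$ and $b'>0$.

Let $0\le h\le n^{-1/2}$. If $b'e^{-u}\ge a'$, this density at $u+h$ is at least $e^{-a'h^2}$ times its value at $u$. Otherwise the same is true at $u-h$. In either case the density at $u$ is at most $C\sqrt n$.

By Bayes' rule and the normal laws of $\mu$ given $(\theta',A)$ and given $A$,
$$
\frac{\Pi(\theta'\mid\mu,u)}{\Pi_I(\theta')}=\frac{\Pi_I(\mu,u\mid\theta')}{\Pi_I(\mu,u)}\le\frac{C\sqrt n}{\rho(u)}\exp\Big(\frac{n(\mu-\hat\mu(A))^2}{2(A+v_-)}\Big).
$$
It remains to average over $\mu\sim\mathcal N(\bar\theta,A/n)$. The last exponential has mean
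$$
(1+A/v_-)^{1/2}\exp\big(n(\bar\theta-\hat\mu(A))^2/(2v_-)\big),
$$
and $A\le B$. ∎

By (12) and $|L'|\le Cn$, we have $W\le e^{Cn}$ on $G$. We also have $W(\hat x)\le C\sqrt n\,Z\le C\sqrt n$. If $\kappa<3$, then (14) gives $Z\le C/\sqrt n$, and so $W(\hat x)\le C$.

### C.4. Completing the proof

The process $(\theta^{(k)})_{k\ge1}$ is a Markov chain with kernel $P_{(0,\infty)}$. Its density with respect to $\Pi$ stays below $W(x)$, so $\mathbb P(A^{(k)}\notin I)\le W(x)\Pi(A\notin I)$ for $k\ge1$. It can be coupled with the $P_I$ chain until the first time that $A^{(k)}\notin I$. Moreover, $X^{(k+2)}$ is obtained from $\theta^{(k+1)}$ by a kernel that maps $\Pi$ to $\pi$. Hence
$$
\|\mathcal L(X^{(k+2)})-\pi\|_{\mathrm{var}}\le\|\nu_xP_I^k-\Pi_I\|_{\mathrm{var}}+(kW(x)+1)\,\Pi(A\notin I).
$$

Suppose that Lemma C.1 applies with $j\le2$. If the spectral subspace there has dimension two, let $\psi$ be a unit eigenfunction in it that is orthogonal to the constants. Otherwise, and in particular if $j=1$, let $\psi=0$. The spectral theorem and Lemma C.2 give
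$$
\|\mathcal L(X^{(k+2)})-\pi\|_{\mathrm{var}}\le|\nu_x(\psi)|+W(x)e^{-\gamma k}+(kW(x)+1)\,\Pi(A\notin I).\tag{19}
$$

**Part (a).** Take $x=\hat x$ and $I=[\hat Ae^{-R/\sqrt n},\hat Ae^{R/\sqrt n}]$, with $R\ge1$ fixed. Then $j=1$, $\Lambda=C$, $1/\gamma\le CR^2$ and $W(\hat x)\le C$. By (12) and (14),
$$
\Pi(A\notin I)\le Ce^{-R^2/C}+o(1).
$$
For $k=\lceil R^3\rceil$, the right side of (19) is at most $Ce^{-R/C}+CR^3e^{-R^2/C}+o(1)$. This is below $c$ for a large fixed $R$ and all large $n$.

**Part (b).** Use the same interval with $R=n^{1/4}\log n$. Now $1/\gamma\le C\sqrt n\log^2n$ and $W(\hat x)\le C\sqrt n$. By (12) and (14), $\Pi(A\notin I)\le C\sqrt n\,e^{-(\log n)^4/C}$. So the right side of (19) tends to zero when $k$ is a large multiple of $\sqrt n\log^3n$.

**Parts (c) and (d).** Take $I=[1/(n\log n),\,n]$. The prior mass to the left of $I$ is at most $e^{-n\log n/C}$. By (4), $L-L(\hat A)\le-n\log n/C$ to the right of $I$. Thus (12) and Lemma C.1 give
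$$
\Pi(A\notin I)\le e^{-n\log n/C},\qquad1/\gamma\le C\Lambda n^2\log^3n .
$$
Let $k$ be a large multiple of $n/\gamma$. If $\Lambda\le e^{Cn}$, the last two terms of (19) tend to zero uniformly on $G$. Taking $j=1$ and $\Lambda=e^{Cn}$ proves (d).

For (c), take $j\le2$ and $\Lambda=C$, so that $k=\mathcal O(n^3\log^3n)$. It remains to make $F(x):=\nu_x(\psi)$ small. If $(\bar\theta,A)$ is drawn from $\Pi_I$, then $\theta^{(1)}$ has law $\Pi_I$. Therefore $F$ has mean zero and second moment at most one under $\Pi_I$. Put $\eta=\Pi_I(G^c)$, which tends to zero by (13). By the Cauchy–Schwarz inequality,
$$
\Big|\int_GF\,\mathrm d\Pi_I\Big|=\Big|\int_{G^c}F\,\mathrm d\Pi_I\Big|\le\sqrt\eta .
$$

The densities of $\nu_x$ are continuous in $(\bar\theta,A)$, and by Lemma C.2 they are uniformly bounded on $G$. So $F$ is continuous on this rectangle, and it attains its average there. At such a point, $|F(x)|\le\sqrt\eta/(1-\eta)\to0$. This proves (c). ∎

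## Appendix D. Proof of Lemma 3.3

### D.1. The deterministic approximation

We use data of the form in Section B.2, now also allowing $\alpha_i=0$. With $\ell$ as in (9), let
$$
\phi_i(A)=\frac{U_i}{A+U_i},\qquad\bar\phi=\sum_i\alpha_i\phi_i,\qquad M(A)=\sum_i\Big[\frac{\alpha_iAU_i}{A+U_i}+\frac{\beta_iA^2}{(A+U_i)^2}\Big].
$$
The function $M$ is increasing and bounded by $v_++D$, and it satisfies $M(A)=A+A^2\ell'(A)$. Define
$$
\Phi(\bar\theta,A)=\Big(\bar\phi(A)\,\bar\theta,\ \ M(A)+\bar\theta^2\sum_i\alpha_i\big(\phi_i(A)-\bar\phi(A)\big)^2\Big).
$$
This is the limiting EM map [3] of the model.

**Lemma D.1.** *Let $(\bar\theta',A')$ be the result of one iteration from $(\bar\theta,A)$. Uniformly on each compact subset of $\mathbb R\times(0,\infty)$,*
$$
\mathbb E[A']=\Phi_2(\bar\theta,A)+\mathcal O(1/n),\qquad\mathrm{var}(A')=\mathcal O(1/n).
$$
*Moreover, for each $\varepsilon>0$, uniformly on the same set,*
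$$
\mathbb P\big(|(\bar\theta',A')-\Phi(\bar\theta,A)|>\varepsilon\big)\le e^{-\Omega(n)}.
$$

*Proof.* For a group $l$ in class $i$,
$$
\theta'_l=\phi_i\,\big(\bar\theta+\sqrt{A/n}\,Z_0\big)+(1-\phi_i)Y_l+\sqrt{A\phi_i}\,Z_l,
$$
where $Z_0,\dots,Z_n$ are independent standard normal variables. The observations sum to zero in each class. Expanding therefore gives $\mathbb E[\bar\theta']=\Phi_1+\mathcal O(1/n)$ and $\mathbb E[S(\theta')]=n\Phi_2+\mathcal O(1)$.

Both $\sqrt n\,\bar\theta'$ and $\sqrt{S(\theta')}$ are $C$-Lipschitz functions of $(Z_0,\dots,Z_n)$. By Gaussian concentration, $\bar\theta'$ and $S(\theta')/n$ have variances $\mathcal O(1/n)$, and deviate from their means by a fixed amount with probability $e^{-\Omega(n)}$.

Finally, $A'=(b+S(\theta')/2)/\Gamma$, where $\Gamma$ is an independent gamma variable with shape $a+(n-1)/2$ and unit scale. The variable $n/(2\Gamma)$ has mean $1+\mathcal O(1/n)$, variance $\mathcal O(1/n)$, and the same type of deviation bound. The claims follow. ∎

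Call $[A_1,A_2]\subset(0,\infty)$ a *trapping interval* if $\ell'(A_1)>0>\ell'(A_2)$. Since $M$ is increasing, it maps such an interval into its interior. Since $\bar\phi<1$, for all small $\eta>0$ the map $\Phi$ sends $[-\eta,\eta]\times[A_1,A_2]$ into its interior.

We call any compact rectangle that $\Phi$ sends into its interior a *trap*. By Lemma D.1, from any state in a fixed trap,
$$
\mathbb P(\text{the chain leaves the trap within $k$ iterations})\le ke^{-n/C}.\tag{20}
$$
We also use the fact that the distance to stationarity is nonincreasing in $k$.

### D.2. Proof of part (a)

Small intervals around $p_1$ and $p_2$ give two disjoint traps. The state $\hat x$ has $\bar\theta=0$, and for large $n$ it lies in one of them. The interval around the other mode has posterior mass $1/2+o(1)$. By (20), the distance to stationarity at time $k$ is at least $1/2-o(1)-ke^{-n/C}$. ∎

### D.3. Proof of part (b)

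The key point is that there are two overlapping traps, one of which excludes $p_3$ while the other excludes $p_1$.

Let $(\bar\theta_k,A_k)$ be the orbit under $\Phi$ of a point of $G$. Fix $0<a_0<\min(1/B,p_1)$. Since $M(a_0)>a_0$ and $A_{k+1}\ge M(A_k)$, we have $A_k\ge a_0$ for all $k$. It follows that
$$
|\bar\theta_k|\le B\,\bar\phi(a_0)^k,\qquad a_0\le A_k\le v_++D+B^2 .
$$

Choose $a_1<p_2<a_2$ close to $p_2$, and $a_3>\max(p_3,v_++D+B^2)$. Then $[a_0/2,a_2]$ and $[a_1,a_3]$ are trapping intervals. Fix $\eta$ so that both give traps, and fix $k_0$ so that $B\bar\phi(a_0)^{k_0}\le\eta/2$.

If $A_{k_0}\le p_2$, the point $(\bar\theta_{k_0},A_{k_0})$ lies in the first trap, and otherwise it lies in the second. In both cases its distance from the boundary of that trap is bounded below, uniformly over $G$.

The map $\Phi$ is Lipschitz on a compact neighbourhood of all these orbits. Applying Lemma D.1 $k_0$ times shows that the chain is in the same trap at time $k_0$ with probability $1-o(1)$, uniformly over $x\in G$. By (20) it remains there for exponentially many iterations, again with probability $1-o(1)$. Throughout that time it avoids a fixed neighbourhood of $p_3$ or of $p_1$. This neighbourhood has posterior mass $1/3+o(1)>c$. ∎

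### D.4. Proof of part (c)

Take $r=2$ and $(\alpha,\beta,U)=(\alpha^*,\beta^*,U^*)$. This is allowed because $\kappa\ge3$ gives $U_1^*\le v_+$. Then $\ell'=s_2$, which is nonnegative on $[0,\delta]$.

Construct the data as in Section B.2, with $n_1=2$, $n_2=n-2$, $\eta_1=0$, and $\eta_2$ a large constant. (The two observations in the first class now have order $\sqrt n$.) By (11), $L'\ge0$ on $[0,\delta]$. Also $\Delta/(n-1)\to7\tau<D$, so the data are admissible.

By (6), $\ell$ is maximal at $\delta$, and $\ell(\delta)-\ell(A)\le C(A-\delta)^4$. So (11) gives $L(\hat A)-L(A)\le C$ for $|A-\delta|\le n^{-1/4}$. Consequently,
$$
\text{the posterior density of $A$ is at most }Cn^{1/4}.\tag{21}
$$

Since $\alpha^*=(0,1)$, we have
$$
\Phi_2(\bar\theta,A)=M(A)=A-\frac{A^2(A-\delta)^3}{(A+U_1^*)^2(A+v_-)^2}.
$$
Choose a small closed interval $J$ around $\delta$ on which $0\le M'\le1$. Both $[-B,B]\times[1/B,B]$ and $[-B,B]\times J$ are traps. The iterates of $M$ converge to $\delta$ uniformly on $[1/B,B]$, so some iterate $M^{k_0}$ maps that interval into the interior of $J$.

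Start at any $x\in G$, and let $A_k=M^k(A^{(0)})$. Let $E_k$ be the event that the chain is in the first trap at all times up to $k$, and in the second at all times from $k_0$ to $k$. Lemma D.1 and (20) give $\mathbb P(E_k^c)=o(1)$, uniformly for $k\le\sqrt n$ and $x\in G$. On $E_k$, Lemma D.1 also gives
$$
\mathbb E\big[(A^{(k+1)}-A_{k+1})^2\mid X^{(0)},\dots,X^{(k)}\big]\le\big(M(A^{(k)})-M(A_k)\big)^2+C/n .
$$

Put $d_k=\mathbb E[(A^{(k)}-A_k)^2\mathbf 1_{E_k}]$. Then $d_0=0$, and $d_{k+1}\le Cd_k+C/n$ for $k<k_0$. For $k\ge k_0$, the bound on $M'$ gives $d_{k+1}\le d_k+C/n$. Hence $d_k\le Ck/n$.

Take $k=\lfloor\zeta^4\sqrt n\rfloor$ with $0<\zeta<1$. By Chebyshev's inequality, $A^{(k)}$ lies within $\zeta n^{-1/4}$ of $A_k$ with probability at least $1-C\zeta^2-o(1)$. By (21), this interval has posterior mass at most $C\zeta$. For a small fixed $\zeta$, the distance to stationarity at time $k$ therefore exceeds $1/3$. ∎

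## Appendix E. Proof of Theorem 3.5

The first assertion is Lemma 3.2(c). For the second, let $E$ be the set of states whose coordinates $(\bar\theta,A)$ lie in the trap around $p_1$ from Section D.2. Given $A$, the posterior law of $\bar\theta$ has mean zero and variance at most $(A+v_+)/n$. So Theorem 2.4 gives $\pi(E)\to1/2$.

If $\pi(R_0^c)\ge1/9$, the term $k\pi(R_0^c)$ already proves the claim. Otherwise $\pi(E\cap R_0)\ge1/3$ for large $n$. Let $\nu'=\pi(\cdot\mid E\cap R_0)$. Then $\nu'\le3\pi$ and $\nu'\le3\pi(\cdot\mid R_0)$, so
$$
\nu'(f)\le\frac{3b_0}{1-\lambda_0},\qquad\sum_{i=1}^k\nu'P^i(R_0^c)\le3k\pi(R_0^c).
$$
Since $\Lambda_0\ge1$, comparing terms gives $\mathcal B_k(\nu')\le4\mathcal B_k(\nu)$.

The theorem of [21] also applies to $\nu'$. By (20), and after increasing $C$, for $k\le e^{n/C}$ we obtain
$$
4\mathcal B_k(\nu)\ge\|\nu'P^k-\pi\|_{\mathrm{var}}\ge\nu'P^k(E)-\pi(E)\ge\frac12-o(1).
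$$
The error term does not depend on any of the choices made in applying the theorem. Thus $\mathcal B_k(\nu)\ge1/9$ for all large $n$. ∎
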